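# Unrolling an $N$ Time-Slice Dynamic Chain Event Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An $N$ Time-Slice Dynamic Chain Event Graph ($N$T-DCEG) represents an infinite staged tree by a finite graph. Collazo and Smith showed how each of its finite-horizon Chain Event Graphs can be assembled from copies of its subgraphs, with vertices contracted only in the last $N$ time-slices, or in the last $N-1$ when there is no time-invariant information. We give a short, direct proof of this theorem. Once situations are written as words, the main step is to delete the middle of a word. An example shows that the number of contracted time-slices cannot be reduced.

## 1. Introduction

A Chain Event Graph (CEG) [1] summarises a coloured probability tree by merging the situations from which a process develops in the same way. Its counterpart for infinite trees is the Dynamic Chain Event Graph [2]. Collazo and Smith [3] introduced the subclass of $N$T-DCEGs for time-homogeneous processes with finite memory, and studied it further in [4]. Their main structural result [3, Theorem 5] expresses every finite-horizon CEG of such a process through subgraphs of its $N$T-DCEG. Both their construction algorithm and their method for reading conditional independences rest on it. This paper has two objectives:

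1. We give a simpler proof of that theorem, for all $N\ge2$ and all horizons, allowing time-invariant information and terminating events.
2. We show that its bound on the number of contracted time-slices is sharp.

The only earlier proof we know is in [3, Appendix D]. It reduces the theorem to the claim that situations merged far enough from the horizon are also merged in the infinite tree. The claim is proved by contradiction. The two subtrees are shown to be infinite, an auxiliary lemma shows that the two types of unit involved follow the same time-homogeneous process, and isomorphisms of finite staged trees are then extended to infinite ones.

We keep the reduction and replace the rest by one observation. The colour at the end of a long continuation is unchanged if we keep only its first time-slice, its last $N-1$ complete time-slices and its unfinished one. So whatever distinguishes two situations is already visible in a short continuation. This is Lemma 1. It needs no construction of isomorphisms and no comparison of the processes followed by different types. We also write out the passage from the claim to the graph identity, which [3] leaves to the definitions. No result of [3] is used.

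The tools come from automata theory. Comparing states through their continuations, of bounded or unbounded length, goes back to Moore [5] and Nerode [6]. Automata governed by their last few inputs are the definite automata of Perles, Rabin and Shamir [7], and deleting the middle of a word is a standard device. For CEGs, Shenvi and Smith use the fact that merging preserves coloured paths in [8], and unroll a related dynamic model in [9].

Section 2 writes the model in terms of words. Section 3 defines the subgraphs and presents the theorem, a corollary and the sharpness example. We conclude in Section 4. The proof of the theorem is in Appendix A.

## 2. Describing a Staged Tree using Words

### 2.1. An Event Tree

An *event tree* is a rooted directed tree in which the edges leaving any vertex carry distinct labels. Its non-leaf vertices are called *situations*. Take a finite event tree $\mathcal T_{-1}$, possibly empty, whose leaves are the *types* of unit. Put $\eta=1$ if it is empty and $\eta=0$ otherwise. Take also a finite event tree $\mathcal T$ with at least one edge, and a non-empty set of its leaves, called *continuing*. Its other leaves, if any, terminate the process.

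**Definition 1.** The **tree generated by $\mathcal T_{-1}$ and $\mathcal T$** is obtained by attaching a copy of $\mathcal T$ to each leaf of $\mathcal T_{-1}$, and then repeatedly to each continuing leaf of each copy. If $\eta=1$, we start from a single copy. The situations of $\mathcal T_{-1}$ form **time-slice** $-1$, and those of the successive generations of copies form time-slices $0,1,\ldots$. An edge joining two time-slices is **temporal**.

We identify a situation with the word of labels on the path from the root to it, writing a mark $\dagger$ after each temporal edge. We use three sets of words:

- $Z$ consists of the words of the leaves of $\mathcal T_{-1}$, each followed by $\dagger$. If $\eta=1$, it contains only the empty word $\varepsilon$.
- $A$ consists of the words of the continuing leaves of $\mathcal T$, each followed by $\dagger$.
- $P$ consists of the words of the situations of $\mathcal T$, including $\varepsilon$.

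The situations of time-slice $r\ge0$ are then exactly the words in $ZA^rP$. We write $A^*=\bigcup_{r\ge0}A^r$.

*Example 1.* A machine is inspected daily and found good ($g$) or faulty ($f$). A faulty machine is mended ($m$) or exchanged ($e$). Here $\eta=1$, $A=\{g{\dagger},\,fm{\dagger},\,fe{\dagger}\}$ and $P=\{\varepsilon,f\}$.

### 2.2. A Staged Tree and its Futures

A *staged tree* $\mathcal{ST}_\infty$ is obtained by colouring the situations. A colour, or *stage*, stands for a shared distribution of the next event. Let $c(s)$ record the colour of $s$ and the set of labels leaving $s$. Fix $N\ge2$. Time-homogeneity after time $N-1$ [3, Definition 9] makes $c$ depend only on the type, the last $N-1$ complete time-slices and the unfinished one:

$$
c(zuvp)=c(zvp)\qquad (z\in Z,\ u\in A^*,\ v\in A^{N-1},\ p\in P). \tag{1}
$$

This is our only assumption on the colouring.

**Definition 2.** The **future** of a situation $s$ is the function $F_s:x\mapsto c(sx)$, defined on the words $x$ for which $sx$ is a situation. Its restriction to words with at most $j$ marks is denoted by $F_s^j$. Equality of these functions includes equality of their domains.

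In [3, Definition 10], $s$ and $s'$ are in the same *position* if there is a bijection between their unfolding paths that preserves labels, colours and the division into time-slices. Such a bijection can only pair paths with the same word, so it exists exactly when $F_s=F_{s'}$. Let $\mathcal{ST}_t$ be the staged tree stopped at the end of time-slice $t$. For two situations of time-slice $r\le t$, the same condition in $\mathcal{ST}_t$ reads $F_s^{t-r}=F_{s'}^{t-r}$. The graphs of [3] are therefore the following.

**Definition 3.** The **$N$T-DCEG** $\mathbb C$ is obtained from $\mathcal{ST}_\infty$ by merging $s$ and $s'$ whenever $F_s=F_{s'}$ and their time-slices are equal or both at least $N-1$. For $t\ge0$, the **CEG** $\mathbb C_t$ is obtained from $\mathcal{ST}_t$ by merging situations $s$ and $s'$ of a common time-slice $r$ whenever $F_s^{t-r}=F_{s'}^{t-r}$. In both graphs a merged vertex keeps its colour and one outgoing edge for each label, and the leaves are collected in a sink $w_\infty$.

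The two situations in Equation 1 admit the same continuations. After any of these they still share their type, their last $N-1$ complete time-slices and their unfinished one. Hence

$$
F_{zuvp}=F_{zvp}. \tag{2}
$$

Since $A\ne\emptyset$, the word $u$ can span any number of time-slices. So a vertex of $\mathbb C$ that contains a situation of some time-slice $r\ge N-1$ contains one of every such time-slice. In particular, $\mathbb C$ is finite.

## 3. The Decomposition of a CEG obtained from an $N$T-DCEG

We now recall the subgraphs of [3, Section 4]. The symbol $\oplus$ denotes the union of labelled graphs.

**Definition 4.** The **initial graph** $\mathbb D_I$ consists of the vertices of $\mathbb C$ in time-slices up to $N-2$, the edges between them and their edges to the sink. The **repeating graph** $\mathbb D_R$ consists of the other non-sink vertices and the non-temporal edges leaving them. For $r\ge N-1$, let $\mathbb D_{R(r)}$ be a copy of $\mathbb D_R$ in which each non-sink vertex $w$ is renamed $w^r$ and assigned to time-slice $r$.

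**Definition 5.** The **link graph** $\mathbb G_1$ has an edge $(w_a,w_b^{N-1})$ for each temporal edge $(w_a,w_b)$ of $\mathbb C$ leaving time-slice $N-2$. The **link graph** $\mathbb G_{2(r)}$ has an edge $(w_a^r,w_b^{r+1})$ for each temporal edge $(w_a,w_b)$ of $\mathbb C$ with $w_a$ in $\mathbb D_R$. Labels are retained. For $N-1\le i\le j$, put

$$
\mathbb D_R^{i,j}=\mathbb D_{R(i)}\oplus\mathbb G_{2(i)}\oplus\mathbb D_{R(i+1)}\oplus\cdots\oplus\mathbb G_{2(j-1)}\oplus\mathbb D_{R(j)}.
$$

**Definition 6.** To **close** a graph at time $t$ is to merge its vertices of time-slice $t+1$ into $w_\infty$. The following graphs are obtained in this way:

1. $\mathbb D_{I(\infty)}^t$, for $t\le N-2$, from the subgraph of $\mathbb C$ formed by the edges whose tails lie in time-slices up to $t$;
2. $\mathbb D_{L(a)}^t$, for $t\ge N-1$, from $\mathbb D_R^{N-1,t}\oplus\mathbb G_{2(t)}$;
3. $\mathbb D_{L(b)}^t$, for $t\ge2N-\eta-1$, from $\mathbb D_R^{t-N+\eta+1,\,t}\oplus\mathbb G_{2(t)}$.

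**Definition 7.** The **reading** of a path lists, for each edge in turn, its label and the colour and time-slice of its tail. The **vertex contraction operator** $\Phi$ merges two vertices of the same time-slice whenever their paths to the sink have the same set of readings.

In [3] the time-slices along a path are not listed. Appendix B checks that this makes no difference.

**Theorem 1** (Collazo and Smith [3, Theorem 5]). *Let $\mathbb C$ be an $N$T-DCEG with $N\ge2$, let $t\ge0$ and put $k=t-N+\eta$. Then, up to the names of the vertices,*

$$
\mathbb C_t=
\begin{cases}
\Phi\big(\mathbb D_{I(\infty)}^t\big), & t\le N-2,\\[3pt]
\Phi\big(\mathbb D_I\oplus\mathbb G_1\oplus\mathbb D_{L(a)}^t\big), & N-1\le t\le 2N-\eta-2,\\[3pt]
\mathbb D_I\oplus\mathbb G_1\oplus\mathbb D_R^{N-1,k}\oplus\Phi\big(\mathbb G_{2(k)}\oplus\mathbb D_{L(b)}^t\big), & t\ge 2N-\eta-1.
\end{cases}
\tag{3}
$$

*Proof.* See Appendix A. ∎

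Equation 3 involves two conventions that are implicit in [3]. First, [3] draws a separate sink of $\mathbb C$ for each time-slice before $N-1$, whereas we identify all sinks, as is usual in a CEG. For $t\ge N-1$ the proof is unchanged if the early sinks are kept separate on both sides.

Second, in the last line $\Phi$ keeps the tails of $\mathbb G_{2(k)}$ fixed, because these are the vertices along which the union is glued. This costs no generality. If the unrestricted operator merges no two tails, the convention changes nothing. If it merges two, one of them loses its temporal edges in the union and the identity is false. The next example shows that this can happen.

*Example 1 (continued).* Take $N=2$. Colour every inspection white. Colour the choice between $m$ and $e$ red if there was a fault on the previous day, and blue otherwise. Then $\mathbb D_R$ has two white vertices: $w_1$ follows a good day and $w_2$ follows a fault. Their $f$-edges lead to different colours, so $w_1^k$ and $w_2^k$ are distinct in $\mathbb C_t$. However, $\mathbb G_{2(k)}$ contains only their $g$-edges, and both of these lead to $w_1^{k+1}$. Without the convention, $\Phi$ would merge them.

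Call $zvp$ the *recent history* of the situation $zuvp$ in Equation 1. The following corollary contains [3, Theorem 6], which is used there to read conditional independences.

**Corollary 1.** *Let $w$ be a non-sink vertex of $\mathbb D_R$. The set of recent histories of the situations merged into the vertex $w^r$ of $\mathbb C_t$ is the same for all $r$ with $N-1\le r\le t-N+\eta$.*

*Proof.* By Theorem 1, these situations are the members of $w$ in time-slice $r$. By Equation 2, their recent histories are exactly the members of $w$ in time-slice $N-1$. ∎

The last line of Equation 3 contracts nothing up to time-slice $k$. For every $N$ and both values of $\eta$, a contraction can be needed in time-slice $k+1$.

*Example 2.* Let $\mathcal T$ consist of two successive events, each labelled $0$ or $1$, with all four leaves continuing. Colour a situation of time-slice $r\ge N-1$ red if time-slice $r-N+1$ began with $1$. Colour all other situations of time-slices $0,1,\ldots$ white. Put $u=(00{\dagger})^{k+1}$.

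If $\eta=1$, take $s=u0$ and $s'=u1$. If $\eta=0$, use two types $z$ and $z'$, recolour all situations of type $z$ white, and take $s=zu0$ and $s'=z'u0$. In both cases Equation 1 holds. All situations unfolding from $s$ or $s'$ are white up to time-slice $t$, but only $s'$ has a red descendant in time-slice $t+1$. So $s$ and $s'$, which lie in time-slice $k+1$, are merged in $\mathbb C_t$ and not in $\mathbb C$.

## 4. Conclusions

The decomposition theorem comes from reading Equation 1 in both directions. Inserting time-slices shows that the whole repeating graph is present at every time from $N-1$ onwards. Deleting them shows that a look-ahead of $N-\eta$ time-slices determines a position. The role of $\eta$ is also explained: one extra time-slice is needed to see the effect of a type on every possible recent history.

## Appendix A. Proof of Theorem 1

*For every $N$T-DCEG $\mathbb C$ and every $t\ge0$, the CEG $\mathbb C_t$ is given by Equation 3.*

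Let $\mathbb U_t$ be the unrolled graph, equal to $\mathbb D_{I(\infty)}^t$ if $t\le N-2$ and to $\mathbb D_I\oplus\mathbb G_1\oplus\mathbb D_{L(a)}^t$ otherwise. For a situation $s$ of time-slice $r\le t$ lying in the vertex $w$ of $\mathbb C$, put $[s]=w$ if $r\le N-2$ and $[s]=w^r$ otherwise. Send the leaves of $\mathcal{ST}_t$ to $w_\infty$.

By Equation 2, this maps $\mathcal{ST}_t$ onto $\mathbb U_t$. By construction, it preserves colours and time-slices, and carries the labelled edges leaving $s$ bijectively to those leaving $[s]$. Following a path edge by edge, we see that the paths from $[s]$ to the sink have the same readings as the paths from $s$ to the leaves of $\mathcal{ST}_t$. So $\Phi$ identifies $[s]$ with $[s']$ exactly when $\mathbb C_t$ identifies $s$ with $s'$. That is,

$$
\mathbb C_t=\Phi(\mathbb U_t).
$$

This gives the first two lines of Equation 3. In the remaining case $k\ge N-1$, and

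$$
\mathbb U_t=\big(\mathbb D_I\oplus\mathbb G_1\oplus\mathbb D_R^{N-1,k}\big)\oplus\big(\mathbb G_{2(k)}\oplus\mathbb D_{L(b)}^t\big).
$$

If $\Phi$ identifies $[s]$ with $[s']$ in a time-slice $r\le k$, then $F_s^{t-r}=F_{s'}^{t-r}$ with $t-r\ge N-\eta$. Lemma 1 below gives $F_s=F_{s'}$, so already $[s]=[s']$. Thus $\Phi$ merges distinct vertices only in time-slices after $k$. All paths from those vertices lie in $\mathbb D_{L(b)}^t$, so the contraction can be carried out inside the second bracket. This is the third line. ∎

**Lemma 1.** *If two situations satisfy $F_s^{N-\eta}=F_{s'}^{N-\eta}$, then $F_s=F_{s'}$.*

*Proof.* Let $sx$ be a situation. By symmetry, it suffices to show that $s'x$ is a situation and that $c(sx)=c(s'x)$. If $x$ has fewer than $N$ marks, this is part of the hypothesis. Otherwise write $x=quvp$, where $q$ ends at the first mark, $u\in A^*$, $v\in A^{N-1}$ and $p\in P$.

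Since $q$ has one mark and $N-\eta\ge1$, the word $s'q$ is also a situation. Both $sq$ and $s'q$ end in a mark, so $sq\in zA^*$ and $s'q\in z'A^*$ for some $z,z'\in Z$. Hence $s'x$ is a situation, and Equation 1 gives

$$
c(sx)=c(zvp)=c(sqvp),\qquad c(s'x)=c(z'vp)=c(s'qvp).
$$

If $\eta=1$, the middle terms agree because $z=z'=\varepsilon$. If $\eta=0$, the last terms agree because $qvp$ has $N$ marks. ∎

## Appendix B. Time-Slices and the Contraction Operator

*Omitting the time-slices from the readings in Definition 7 does not change Equation 3.*

By Appendix A, the paths being compared are those unfolding from situations of $\mathcal{ST}_t$. Their labels determine the size of the subtree below each vertex they visit. It is therefore enough to show that these sizes reveal where each time-slice begins.

Fix $0\le j\le t$. The subtrees of $\mathcal{ST}_t$ rooted at the situations in $ZA^j$ all have the same number of vertices, which is at least that of $\mathcal T$. No other vertex has a subtree of this size. Indeed, a proper ancestor of such a situation has a larger subtree, and a proper descendant has a smaller one. Any remaining vertex has no continuing leaf below it in its copy of $\mathcal T$, so its subtree is a proper part of that copy. ∎
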